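\documentclass[prl,notitlepage,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\erf}{\operatorname{erf}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}
\title{Firing Statistics for Driven Integrate-and-Fire Neurons:\\
Exact Scaling Laws When the Reset Meets the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A slowly driven leaky integrate-and-fire neuron that restarts at the
instantaneous minimum of its potential fires almost like a Poisson process,
as long as its barrier stays high. We determine what happens when the stimulus
closes the barrier once per cycle. We assume white noise, no refractory
period, and a smooth periodic drive under which the gap between reset and
threshold closes at a single quadratic minimum of height~$\epsilon$. At any
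fixed noise strength and frequency, we prove that the mean rate diverges as
$\epsilon^{-1/2}$ and the Fano factor as $\epsilon^{-3/4}$. The scaling
limits of the full counting statistics and of the interspike interval
distribution are obtained in closed form. At $\epsilon=0$ each cycle still
contains finitely many spikes, but the count after $n$ cycles is of
order~$n^3$ and approaches a one-sided stable law of index~$1/3$.
\end{abstract}
\maketitle

The leaky integrate-and-fire (LIF) neuron has three ingredients: a noisy
linear relaxation, a threshold, and a rule for restarting after a
spike~\cite{Tuckwell}. The first passage to the threshold does not depend on
the restart rule, but the spike train does. For constant input, a reset close
to the threshold is known to produce irregular, burst-like
firing~\cite{bursts}. With time-dependent input the spikes no longer form a
renewal process, and explicit results become scarce.

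Schindler, Talkner, and H\"anggi~\cite{STH} studied the dimensionless dynamics
\begin{equation}\label{eq:lif}
  \dot x(t)=-x(t)+f(t)+\sqrt{2D}\,\xi(t),
\end{equation}
with white Gaussian noise~$\xi$, stimulus $f(t)=A\cos\omega t$, and threshold
$a=1$. Their neuron restarts at the instantaneous minimum $x=f(t)$ of the
potential. They found its firing to be well described by the rate
\begin{equation}\label{eq:kappa}
  \kappa(t)=\frac{B\,\erfc\sqrt B}{1-e^{-B}},\qquad
  B(t)=\frac{[1-f(t)]^2}{2D},
\end{equation}
and tested this description down to a scaled barrier $B=3$. It is intended for
high barriers~\cite{STH2}, but the expression stays regular as $B\to0$ and
gives no sign that anything happens at $A=1$. At that amplitude, however, the
reset point touches the threshold once per cycle. Does the neuron then fire
infinitely often? And what replaces the Poisson statistics as $A\to1$?

The answer turns out not to depend on this particular reset rule. We therefore
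admit a stimulus~$f(t)$, a threshold~$a(t)$, and a reset point~$x_r(t)$ with a
common period~$T$. This includes a modulated threshold with a fixed
reset~\cite{Glass}. The scaled distance $Y=(a-x)/\sqrt D$ obeys
\begin{equation}\label{eq:Y}
  dY=[b(t)-Y]\,dt+\sqrt2\,dW+\Delta(t)\,dN .
\end{equation}
Here $W$ is a standard Wiener process, $N$~counts the spikes, which are the
arrivals of $Y$ at zero, $b=(\dot a+a-f)/\sqrt D$, and
$\Delta=(a-x_r)/\sqrt D$ is the \textit{gap}.

Our assumptions are as follows. The functions $b$ and $\Delta$ are
$T$-periodic in~$t$ and jointly smooth in $t$ and a small parameter
$\epsilon\ge0$. They satisfy $\Delta(0)=\epsilon$ and $\dot\Delta(0)=0$. At
$\epsilon=0$ we require $\ddot\Delta(0)=2c>0$, and $\Delta(t)>0$ for
$0<|t|\le T/2$. It follows that
\begin{equation}\label{eq:gap}
  \Delta(t)=\epsilon+[c+o(1)]\,t^2\quad(\epsilon,t\to0),\qquad
  C^{-1}\le\frac{\Delta(t)}{\epsilon+t^2}\le C\quad(0<|t|\le T/2).
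\end{equation}
Throughout, $C$ denotes positive constants that do not depend on~$\epsilon$,
and $\sim$ means that the ratio of the two sides tends to one. The model of
Ref.~\cite{STH} has
\begin{equation}\label{eq:sth}
  b=\Delta=\frac{1-A\cos\omega t}{\sqrt D},\qquad
  \epsilon=\frac{1-A}{\sqrt D},\qquad c=\frac{\omega^2}{2\sqrt D}.
\end{equation}

We aim at the exact firing statistics as $\epsilon\to0$. This limit lies
outside linear response, weak noise asymptotics, and hazard rate
approximations~\cite{approx}. Exact results on first-passage resetting concern
a fixed geometry, or a boundary that moves in response to the
resets~\cite{reset}. We know of no treatment of a gap that is closed by the
drive. Three of our tools have well-known precedents. The relation between
small resets and local time goes back to L\'evy's downcrossing
theorem~\cite{KS}. Fourier transformation in time is a classical method for
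time-dependent zero-range potentials~\cite{Demkov}. The differential equation
to which it leads here is the Schr\"odinger equation with an inverse square
root potential, solved by Ishkhanyan~\cite{Ish}. The main results are
eqs.~(\ref{eq:crossover})--(\ref{eq:moments}), with the scaling
function~(\ref{eq:Phi}), for the spike count, and eqs.~(\ref{eq:isi})
and~(\ref{eq:isi0}) for the intervals.

\textit{Reduction to a reflecting threshold}.---Let the process start at
time~$s$ from $y>0$. We denote the spike times by~$t_i$, their number in a set
$I$ by $N(I)$, and the accumulated resets by
$L(I)=\sum_{t_i\in I}\Delta(t_i)$. We compare $Y$ with the process $R\ge0$
that has the same start, drift, and noise but is reflected at zero. It solves
eq.~(\ref{eq:Y}) with $\Delta\,dN$ replaced by the increment $d\ell$ of the
boundary local time. Put
$X_t=\int_s^te^{r-s}(b\,dr+\sqrt2\,dW_r)$ and $M_t=\max_{s\le r\le t}(-X_r)$.
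Skorokhod's construction~\cite{KS} gives
\begin{equation}\label{eq:skor}
  e^{t-s}R_t=y+X_t+\int_s^te^{r-s}d\ell_r,\qquad
  \int_s^te^{r-s}d\ell_r=(M_t-y)^+ .
\end{equation}
The first equation also holds for $Y$ and~$L$. Since $(M_t-y)^+$ is the
smallest nonnegative, nondecreasing term that keeps its right side
nonnegative, we have $Y\ge R$. In particular, $R$ vanishes at every spike. The
difference $Y-R$ thus equals $\Delta$ just after a spike, and it cannot grow
between spikes. Subtracting the two equations of motion, we obtain the
pathwise bounds
\begin{equation}\label{eq:compare}
  0\le Y_t-R_t\le\max_{[s,t]}\Delta,\qquad
  \bigl|L(s,t]-\ell(s,t]\bigr|\le(1+t-s)\max_{[s,t]}\Delta .
\end{equation}

This answers the first question. Because $L$ stays bounded, spikes could
accumulate only at a zero of~$\Delta$, that is, at a multiple of~$T$. At these
countably many instants $R$ is almost surely positive, and by continuity it is
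positive nearby. Hence \textit{every bounded time interval almost surely
contains finitely many spikes, even at $\epsilon=0$}.

Let $g(t|y,s)$ be the first-passage time density, so that
$\Prob(M_t>y)=\int_s^tg(r|y,s)\,dr$. Averaging eq.~(\ref{eq:skor}) shows that
the mean local time grows at the rate
\begin{equation}\label{eq:q}
  q(t|y,s)=e^{s-t}\int_y^\infty g(t|y',s)\,dy' .
\end{equation}
This is a decreasing function of~$y$. Without drift the first-passage density
is $y\,(4\pi h^3)^{-1/2}e^{-y^2/4h}$, where $h=t-s$. By the formulae of
Girsanov and It\^o, the drift multiplies it by the average of
\begin{equation}\label{eq:weight}
  \exp\Bigl\{\frac{y^2}4-\frac{b(s)y}2+
  \int_s^t\Bigl[\frac12-\frac{\dot b\,Y}2-\frac{(b-Y)^2}4\Bigr]dr\Bigr\}
\end{equation}
over the driftless paths that first reach zero at time~$t$. These paths are
Bessel bridges, which depend continuously on $y$ and~$h$, and the square
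bracket is bounded from above. Therefore $g$ is continuous in its arguments
and in~$\epsilon$, and $g\le Cyh^{-3/2}e^{-y^2/8h}$ for $h\le1/4$. In this
range $q$ is also continuous, and
\begin{equation}\label{eq:qbounds}
  q\le Ch^{-1/2},\qquad|\partial_yq|\le C/h .
\end{equation}
For $h>1/4$ the Markov property of $R$ gives $q\le C$.

These bounds control the number of spikes. Take an interval $I$ of length
$|I|\le T$ and restart $R$ from $Y$ at its left end.
Equations~(\ref{eq:compare}) and~(\ref{eq:qbounds}) yield
\[
  \E L(I)\le C\bigl(|I|^{1/2}+\max_I\Delta\bigr).
\]
If $I$ begins at least $T/4$ after the start, $|I|^{1/2}$ can be replaced
by~$|I|$. Indeed, $Y\ge R$ and $q$ decreases in~$y$, so the restarted process
collects on average no more local time than the original one, for which
$q\le C$.

We write $N_k$ for the count in the $k$th cycle $(kT-T/2,\,kT+T/2]$. We now use
$N(I)\le L(I)/\min_I\Delta$ and eq.~(\ref{eq:gap}), and sum over dyadic
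intervals around $t=0$. For any start at or before $-T/2$, and $0<h\le T/2$,
\begin{equation}\label{eq:apriori}
  \E N(h<|t|\le T/2)\le C/h,\qquad
  \Prob\bigl(N[-h,h]>0\bigr)\le C\sqrt h .
\end{equation}
The second bound needs an argument only for small~$h$. A spike in $[-h,h]$
requires a zero of~$R$. By eq.~(\ref{eq:skor}), the mean local time gained
during the following time $h$ is then at least $\sqrt h/C$, whereas
$\E\,\ell(-h,2h]\le Ch$.

For $\epsilon>0$ we stop the dyadic subdivision at $|t|=\sqrt\epsilon$ and get
\begin{equation}\label{eq:apriori2}
  \E N_0\le C\epsilon^{-1/2},\qquad \E N(s,T/2]\le C\epsilon^{-3/4}.
\end{equation}
The first bound holds for any start at or before $-T/2$, and the second for a
start at any time $s$ within the cycle. All bounds in eqs.~(\ref{eq:apriori})
and~(\ref{eq:apriori2}) are uniform in the initial position.

\textit{The periodic state}.---The positions $Z_k=Y_{kT-T/2}$ form a Markov
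chain. We use Harris' theorem in the following form~\cite{HM}. Suppose that
$\E_yZ_1\le\gamma_0y+C$ with $\gamma_0<1$, and that for every $y_0$ the
transition laws from all $y\le y_0$ dominate a common nonzero measure. Then
there is a unique invariant law, it has a finite mean, and
\begin{equation}\label{eq:mix}
  \bigl|\E_y\varphi(Z_k)-\langle\varphi(Z_0)\rangle\bigr|
  \le C(1+y)\,\gamma^k\sup|\varphi| .
\end{equation}
Here $C$ and $\gamma<1$ depend only on the constants in the two hypotheses.
Angular brackets denote averages in the resulting \textit{periodic state}.

Both hypotheses hold uniformly in~$\epsilon$. Equations~(\ref{eq:skor})
and~(\ref{eq:compare}) give
\begin{equation}\label{eq:lyap}
  \E Y_t\le e^{s-t}y+C\qquad(0\le t-s\le T).
\end{equation}
They also show that half a period after a start from $y\le y_0$, the process
lies in $[1,\,2+y_0+\max\Delta]$ with a probability bounded from below. From
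this compact set, the transition density into $[1,2]$ during the next half
period, without firing, is bounded from below.

The periodic law of $Y_t$ is weakly continuous as $\epsilon\to0$. By
eq.~(\ref{eq:mix}) it suffices to check this for a fixed start. We use the
same noise for all~$\epsilon$. Almost surely, the path with $\epsilon=0$ has
finitely many spikes before~$t$ and none at~$t$. Each of them occurs where
$\Delta>0$, and after each of them the path would immediately take negative
values if it were not reset. By induction the spike times converge, and so
does~$Y_t$.

Next we show that the resets accumulate at a well-defined mean rate near the
instant of contact. Let $J_\epsilon(s,t)=\langle q(t|Y_s,s)\rangle$, and take
$s<s'<t\le s+1/4$. If $R$ is restarted at time~$s$, its Markov property gives
$J_\epsilon(s,t)=\langle q(t|R_{s'},s')\rangle$. By eqs.~(\ref{eq:compare})
and~(\ref{eq:qbounds}), the difference $J_\epsilon(s,t)-J_\epsilon(s',t)$ then
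lies between $0$ and $C\max_{[s,s']}\Delta/(t-s')$. We apply this in steps,
each of which halves the distance to~$t$, apart from a shorter last one. The
sum is
\begin{equation}\label{eq:J}
  0\le J_\epsilon(s,t)-J_\epsilon(s',t)\le
  C\Bigl[\,t-s+\frac{\epsilon+t^2}{t-s'}\Bigr].
\end{equation}
In particular, the following limit exists:
\begin{equation}\label{eq:p}
  p=\lim_{H\downarrow0}J_0(-H,0),\qquad 0\le J_0(-H,0)-p\le CH .
\end{equation}
It plays the role of the probability density at the threshold at the instant
of contact. Besides~$c$, it is the only model-dependent constant in our
results.

The constant $p$ is positive. To see this, consider the paths that have not
fired since time~$-1$. Their density is a positive solution of the
Fokker-Planck equation that vanishes at $y=0$. By Hopf's lemma~\cite{PW} its
slope there is positive, so it exceeds $y/C$ for $y\le1$ and
$-1/4\le t\le0$. Hence $Y_{-H}\le\sqrt H$ has probability at least $H/C$. On
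that event $q(0|Y_{-H},-H)\ge H^{-1/2}/C$, as follows from the range
$\sqrt H\le y'\le2\sqrt H$ in eq.~(\ref{eq:q}), where the
weight~(\ref{eq:weight}) tends to one. Thus $p\ge\sqrt H/C-CH>0$ for small~$H$.

We now introduce a short time scale $\eta$ and take the \textit{scaling limit}
\begin{equation}\label{eq:scaling}
  \eta\to0,\qquad\epsilon=c\mu^2\eta^2,\qquad\mu\ge0\text{ fixed}.
\end{equation}
In this limit $\Delta(\eta t)/c\eta^2\to\mu^2+t^2$, locally uniformly in~$t$.
For every bounded interval~$I$,
\begin{equation}\label{eq:flat}
  \Lambda_\eta(I):=\langle L(\eta I)\rangle/\eta\;\longrightarrow\;p\,|I| .
\end{equation}
For the proof, restart $R$ at $s'=\eta(\inf I-1)$. By eq.~(\ref{eq:compare}),
$\langle L(\eta I)\rangle=\int_{\eta I}J_\epsilon(s',t)\,dt+O(\eta^2)$. By
eq.~(\ref{eq:J}), the integrand equals $J_\epsilon(-H,t)+O(H+\eta)$. At
fixed~$H$, weak continuity of the periodic law and continuity of $q$ give
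$J_\epsilon(-H,t)\to J_0(-H,0)$. Letting $H\to0$ proves eq.~(\ref{eq:flat}).

\textit{Generating function of one cycle}.---Let
$\ell^0_r=\max_{t\le r'\le r}\sqrt2\,(W_t-W_{r'})$ be the local time of a
driftless process that starts on the boundary at time~$t$. For $V\ge0$ we
define
\begin{equation}\label{eq:Psi}
  u_V(t)=\E\exp\Bigl(-\int_t^\infty V(r)\,d\ell^0_r\Bigr),\qquad
  \Psi[V]=\int_{-\infty}^\infty V(t)\,u_V(t)\,dt .
\end{equation}

First let $V$ be continuous with compact support. Let $V_\eta\ge0$ converge
uniformly to~$V$, with supports in a fixed compact set. We give the $i$th
spike the weight $e_i=\eta^{-1/2}V_\eta(t_i/\eta)\Delta(t_i)$, which is
$O(\eta^{3/2})$. The identity
\[
  1-\exp\Bigl(-\sum_ie_i\Bigr)=
  \sum_i\bigl[1-\exp(-e_i)\bigr]\exp\Bigl(-\sum_{j>i}e_j\Bigr)
\]
and the strong Markov property at the spikes give
\begin{equation}\label{eq:onecycleV}
  \eta^{-1/2}\Bigl\langle1-\exp\Bigl(-\sum_ie_i\Bigr)\Bigr\rangle
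  =[1+o(1)]\int V_\eta\,u_\eta\,d\Lambda_\eta\;\longrightarrow\;p\,\Psi[V].
\end{equation}
Here $u_\eta(t)$ is the mean of the last exponential in the identity, given a
spike at time~$\eta t$. After such a spike the process starts at a distance
$O(\eta^2)$ from the boundary. By eqs.~(\ref{eq:skor}) and~(\ref{eq:compare})
and Brownian scaling, the path $r\mapsto\eta^{-1/2}L(\eta t,\eta r]$ converges
in law to~$\ell^0$, in the topology of locally uniform convergence. This
remains true along convergent sequences of starting times~$t$. Hence
$u_\eta\to u_V$ locally uniformly, and eq.~(\ref{eq:flat}) yields the limit.
Since $p>0$, eq.~(\ref{eq:onecycleV}) also shows that $\Psi$ is increasing on
such functions~$V$.

To count the spikes we fix $\sigma>0$, on which $C$ may now depend, and set
\[
  z=\exp(-\sigma c\eta^{3/2}),\qquad V^\mu(t)=\frac\sigma{\mu^2+t^2}.
\]
Let $0\le\chi_j\le1$ be an increasing sequence of continuous functions that
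have compact support away from zero and equal one for $1/j\le|t|\le j$. The
choice $V_\eta(t)=\chi_j(t)\,\sigma c\eta^2/\Delta(\eta t)$ gives
$e_i=\sigma c\eta^{3/2}\chi_j(t_i/\eta)$. By eq.~(\ref{eq:apriori}), removing
the cutoff within the cycle changes the average in eq.~(\ref{eq:onecycleV}) by
at most $C\sqrt{\eta/j}+C\sqrt\eta/j$. Therefore
\begin{equation}\label{eq:onecycle}
  \langle1-z^{N_0}\rangle=\sqrt\eta\,\bigl[p\,\Phi_\mu(\sigma)+o(1)\bigr],
  \qquad\Phi_\mu(\sigma)=\sup_j\Psi[\chi_jV^\mu].
\end{equation}
For $\mu>0$, dominated convergence gives $\Phi_\mu=\Psi[V^\mu]$. Exchanging the
suprema over $j$ and $\mu$ gives $\Phi_0=\lim_{\mu\to0}\Phi_\mu$.

\textit{Exact scaling function}.---Let $\mu>0$, $V=V^\mu$, and $w=Vu_V$. The
function $w$ is positive, bounded, and integrable. The continuous version of
the identity above reads
\[
  1-\exp\Bigl(-\int_t^\infty V\,d\ell^0\Bigr)=
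  \int_t^\infty V(r)\exp\Bigl(-\int_r^\infty V\,d\ell^0\Bigr)d\ell^0_r .
\]
The local time grows only on the boundary, and at the mean rate
$[\pi(r-t)]^{-1/2}$. Averaging with the Markov property thus leads to
\begin{equation}\label{eq:abel}
  (\mu^2+t^2)\,w(t)+\sigma\int_0^\infty\frac{w(t+r)}{\sqrt{\pi r}}\,dr=\sigma .
\end{equation}
The factor $\mu^2+t^2$, which comes from the quadratic contact, makes this
equation solvable. The transform $\hat w(k)=\int e^{-ikt}w(t)\,dt$ obeys, in
the sense of distributions,
\begin{equation}\label{eq:ode}
  -\hat w''+\bigl[\mu^2+\sigma(-ik)^{-1/2}\bigr]\hat w=2\pi\sigma\,\delta(k).
\end{equation}
To justify this, insert a factor $e^{-\varrho r}$ into the integral. Its
transform is then $(\varrho-ik)^{-1/2}\hat w$, and both the integral and its
transform converge as $\varrho\downarrow0$ by dominated convergence.

For $k>0$ the square bracket equals $\mu^2+\alpha/\sqrt k$, where
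$\alpha=\sigma e^{i\pi/4}$. Suppose that $\psi\not\equiv0$ solves the equation
for $k>0$ and tends to zero at infinity together with~$\psi'$. For large $k$
both $\hat w$ and $\hat w''$ are bounded, and hence so is~$\hat w'$. The
Wronskian of $\hat w$ and $\psi$ must then vanish, so $\hat w$ is a multiple
of~$\psi$. We also have $\hat w(0)=\Phi_\mu>0$ and $\hat w(-k)=\hat w(k)^*$.
The jump of $\hat w'$ at $k=0$ now gives
\begin{equation}\label{eq:weyl}
  \Phi_\mu(\sigma)=\frac{\pi\sigma}{\Real m_\mu},\qquad
  m_\mu=-\frac{\psi'(0)}{\psi(0)} .
\end{equation}

For $\mu=1$ such a solution is built from parabolic cylinder functions,
cf.\ Ref.~\cite{Ish}. With $\zeta=2\sqrt k+\alpha$ and $\nu=\alpha^2/4$, take
\[
  \psi=2D_\nu(\zeta)-\alpha D_{\nu-1}(\zeta).
\]
The recurrences $D_\nu'=-\frac\zeta2D_\nu+\nu D_{\nu-1}$ and
$D_{\nu-1}'=\frac\zeta2D_{\nu-1}-D_\nu$~\cite{NIST} give
\[
  \frac{d\psi}{dk}=-2D_\nu(\zeta)-\alpha D_{\nu-1}(\zeta),\qquad
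  \frac{d^2\psi}{dk^2}=\frac{\zeta+\alpha}{\zeta-\alpha}\,\psi
  =\Bigl(1+\frac\alpha{\sqrt k}\Bigr)\psi .
\]
The required decay follows from $D_\nu(\zeta)\sim\zeta^\nu e^{-\zeta^2/4}$.
Writing $\Phi=\Phi_1$, we arrive at
\begin{equation}\label{eq:Phi}
  \Phi(\sigma)=\pi\sigma\left[\Real
  \frac{2D_\nu(\alpha)+\alpha D_{\nu-1}(\alpha)}
       {2D_\nu(\alpha)-\alpha D_{\nu-1}(\alpha)}\right]^{-1},\qquad
  \alpha=\sigma e^{i\pi/4},\quad\nu=\frac{i\sigma^2}4 .
\end{equation}
Since $D_0(0)=1$ and $D_{-1}(0)=\sqrt{\pi/2}$, the expansion at small $\sigma$
is
\begin{equation}\label{eq:small}
  \Phi(\sigma)=\pi\sigma-\tfrac12\pi^{3/2}\sigma^2+O(\sigma^3).
\end{equation}
As a check, one iteration of eq.~(\ref{eq:abel}) gives the same second
coefficient, $\int_0^\infty2\pi(4+r^2)^{-1}(\pi r)^{-1/2}dr=\pi^{3/2}/2$.

At $\mu=0$ a decaying solution is $\psi_0=\Ai'(\beta\sqrt k)$ with
$\beta=(4\alpha)^{1/3}$. Its derivative is
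$\frac12\beta^2\Ai(\beta\sqrt k)$, so that
$m_0=(2/3)^{1/3}\alpha^{2/3}\,\Gamma(\frac13)/\Gamma(\frac23)$. Normalize
$\psi_0$ and the solution $\psi_\mu$ for $\mu>0$ to one at $k=0$. Integrating
the derivative of their Wronskian gives
$m_\mu-m_0=\mu^2\int_0^\infty\psi_\mu\psi_0\,dk$. This tends to zero
with~$\mu$, because $\psi_0$ is integrable and
$|\psi_\mu|=|\hat w|/\hat w(0)\le1$. Using
$\Gamma(\frac13)\Gamma(\frac23)=2\pi/\sqrt3$, we find
\begin{equation}\label{eq:Phi0}
  \Phi_0(\sigma)=\Gamma(\tfrac23)^2\,(3\sigma/2)^{1/3}.
\end{equation}

\textit{Spike count statistics}.---It remains to join the cycles. Let
$\mathcal N_n=N_0+\dots+N_{n-1}$, $U_n=\langle z^{\mathcal N_n}\rangle$, and
$U_n(y)=\E(z^{\mathcal N_n}|Z_0=y)$. By periodicity,
\[
  U_n-U_{n+1}=\bigl\langle(1-z^{N_0})\,U_n(Z_1)\bigr\rangle .
\]
Equation~(\ref{eq:apriori}) with $h=\eta$ shows that
$\E(1-z^{N_0})\le C\sqrt\eta$ for every~$Z_0$. We omit the spikes of the first
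$k$ cycles and apply eq.~(\ref{eq:mix}) to the rest. This gives
\[
  |U_n(y)-U_n|\le Ck\sqrt\eta+C(1+y)\gamma^k .
\]
For $k=\lceil\eta^{-1/4}\rceil$ the right side is $(1+y)\,o(1)$, uniformly
in~$n$.

By eq.~(\ref{eq:lyap}), the conditional mean of $1+Z_1$, given the past up to
any spike of cycle~$0$, is at most~$C$. Summing over the spikes with the
weights $(1-z)z^{i-1}$, or with unit weights, we obtain
\begin{equation}\label{eq:weighted}
  \langle(1-z^{N_0})(1+Z_1)\rangle\le C\langle1-z^{N_0}\rangle,\qquad
  \langle N_0(1+Z_1)\rangle\le C\langle N_0\rangle .
\end{equation}
Together with eq.~(\ref{eq:onecycle}), these estimates yield
\[
  U_{n+1}=\bigl[1-p\,\Phi_\mu(\sigma)\sqrt\eta\,\bigr]U_n+o(\sqrt\eta),
\]
uniformly in~$n$. Hence $U_n\to e^{-p\theta\Phi_\mu(\sigma)}$ whenever
$n\sqrt\eta\to\theta<\infty$.

The choice $\mu=1$ gives the full counting statistics near contact. For every
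$\sigma>0$,
\begin{equation}\label{eq:crossover}
  \Bigl\langle\exp\bigl[-\sigma(c\epsilon^3)^{1/4}\mathcal N_n\bigr]
  \Bigr\rangle\longrightarrow e^{-p\,\theta\,\Phi(\sigma)}
  \qquad\text{as }\epsilon\to0,\quad n(\epsilon/c)^{1/4}\to\theta .
\end{equation}
The choice $\mu=0$, $\eta=n^{-2}$ describes the contact itself. For
$\epsilon=0$ and $n\to\infty$,
\begin{equation}\label{eq:stable}
  \bigl\langle e^{-\sigma\mathcal N_n/n^3}\bigr\rangle\longrightarrow
  \exp\Bigl[-p\,\Gamma(\tfrac23)^2\Bigl(\frac{3\sigma}{2c}\Bigr)^{1/3}\Bigr].
\end{equation}
Thus $\mathcal N_n/n^3$ converges in distribution to a one-sided stable law of
index~$1/3$.

The tail of a single cycle follows from Karamata's Tauberian
theorem~\cite{Feller}. It states that
$\langle1-e^{-sN_0}\rangle\sim Ks^{1/3}$ as $s\to0$ is equivalent to
$\Prob(N_0>n)\sim Kn^{-1/3}/\Gamma(\frac23)$. By eqs.~(\ref{eq:onecycle})
and~(\ref{eq:Phi0}), the periodic state at $\epsilon=0$ therefore satisfies
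\begin{equation}\label{eq:tail}
  \Prob(N_0>n)\sim p\,\Gamma(\tfrac23)\Bigl(\frac3{2cn}\Bigr)^{1/3}
  \qquad(n\to\infty).
\end{equation}
The count of a cycle is finite, but its mean is not.

For $\epsilon>0$ consider the mean rate $\bar r=\langle N_0\rangle/T$ and the
Fano factor
$F=\lim_{n\to\infty}\operatorname{Var}\mathcal N_n/\langle\mathcal N_n\rangle$.
As $\epsilon\to0$, they diverge according to
\begin{equation}\label{eq:moments}
  \bar r\sim\frac{\pi p}{T\sqrt{c\,\epsilon}},\qquad
  F\sim\frac{\sqrt\pi}{(c\,\epsilon^3)^{1/4}} .
\end{equation}
To prove this, take $\mu=1$ and $S=c\eta^{3/2}N_0$. We sum over ordered
$j$-tuples of spikes and use the Markov property with
eq.~(\ref{eq:apriori2}). This gives
$\langle N_0^j\rangle\le j!\,\langle N_0\rangle(1+C\epsilon^{-3/4})^{j-1}$, and
hence $\langle S^j\rangle\le C\sqrt\eta$ for $j=1,2,3$. Taylor expansion of
eq.~(\ref{eq:onecycle}) now shows that any limit point $(s_1,s_2)$ of
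$\eta^{-1/2}(\langle S\rangle,\langle S^2\rangle)$ obeys
$\sigma s_1-\sigma^2s_2/2=p\,\Phi(\sigma)+O(\sigma^3)$. By
eq.~(\ref{eq:small}), $s_1=\pi p$ and $s_2=\pi^{3/2}p$.

This proves the law for $\bar r$ and shows that
$\langle N_0^2\rangle/\langle N_0\rangle$ has the behavior claimed for~$F$. By
eqs.~(\ref{eq:apriori2}), (\ref{eq:mix}), and~(\ref{eq:weighted}), we have
$|\operatorname{Cov}(N_0,N_k)|\le C\gamma^k/\epsilon$ for $k\ge1$. The sum of
these covariances and the term $\langle N_0\rangle^2$ are thus negligible
against $\langle N_0^2\rangle$, which is of order $\epsilon^{-5/4}$. This
completes the proof of eq.~(\ref{eq:moments}). Note that $p$ has dropped out
of~$F$: to leading order, the Fano factor depends only on the shape of the gap
at its minimum.

\textit{Residence time distribution}.---Let $G(\tau)$ be the mean number of
spikes per cycle that are followed by an interval longer than~$\tau$. If
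$P(\tau|t)$ is the probability of no firing during a time $\tau$ after a reset
at~$t$, then
\[
  G(\tau)=\int_{-T/2}^{T/2}\frac{P(\tau|t)}{\Delta(t)}\,\langle dL_t\rangle .
\]
For $\epsilon>0$, the ratio $G(\tau)/\langle N_0\rangle$ is the probability
that a residence time exceeds~$\tau$. This is the distribution considered in
Ref.~\cite{STH}, here formed with the exact firing rate and first-passage law.

We set $\tau=c^2\eta^4v$ with fixed $v>0$ in the limit~(\ref{eq:scaling}). On
this time scale the drift disappears under Brownian scaling. Hence
$P(\tau|\eta t)\to\erf[(\mu^2+t^2)/2\sqrt v]$, uniformly on compact sets of
$t\ne0$. Comparison with the constant drift $\max|b|$ gives
$P(\tau|t)/\Delta(t)\le\max|b|+(\pi\tau)^{-1/2}$, which controls the
neighborhood of $t=0$. Large $|t|$ is controlled by eq.~(\ref{eq:apriori}).
Equation~(\ref{eq:flat}) therefore yields
\begin{equation}\label{eq:G}
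  c\eta\,G(\tau)\longrightarrow p\int_{-\infty}^\infty
  \erf\Bigl(\frac{\mu^2+t^2}{2\sqrt v}\Bigr)\frac{dt}{\mu^2+t^2}.
\end{equation}

For $\mu=1$ we divide by $c\eta\langle N_0\rangle\to\pi p$. The negative
$v$-derivative of the resulting limit is
$(4\pi^3v^3)^{-1/2}\int e^{-(1+t^2)^2/4v}dt$, and the substitution
$t=\sqrt2\sinh(\phi/4)$ turns the integral into a modified Bessel function.
Thus, as $\epsilon\to0$, the scaled residence time $v=\tau/\epsilon^2$
converges in distribution to the law with the parameter-free density
\begin{equation}\label{eq:isi}
  h_*(v)=\frac{e^{-1/(8v)}}{(2\pi v)^{3/2}}\,
  K_{1/4}\Bigl(\frac1{8v}\Bigr),\qquad
  h_*(v)\sim\frac{\Gamma(\frac14)}{(2\pi)^{3/2}}\,v^{-5/4}\quad(v\to\infty).
\end{equation}
The modulation of the gap changes the familiar first-passage exponent $3/2$
into~$5/4$.

For $\mu=0$ and $v=1$, an integration by parts gives the value
$\sqrt{2/\pi}\,\Gamma(\frac14)$ for the integral in eq.~(\ref{eq:G}). At
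$\epsilon=0$ the intervals cannot be normalized, and instead
\begin{equation}\label{eq:isi0}
  G(\tau)\sim p\,\Gamma(\tfrac14)\sqrt{\frac2{\pi c}}\;\tau^{-1/4}
  \qquad(\tau\to0).
\end{equation}

\textit{Comparison with the rate description}.---We return to the
model~(\ref{eq:sth}). Here the constant $p$ satisfies
\begin{equation}\label{eq:pbound}
  1-5c\le p\,\sqrt{\pi/2}\le1 .
\end{equation}
For the proof we compare $Y$ with the \textit{undriven} reflected
process~$\tilde R$, which has $b=0$. The drive $b=\Delta$ is nonnegative, so
the argument after eq.~(\ref{eq:skor}) still gives $Y\ge\tilde R$. Between
spikes $d(Y-\tilde R)\le[\Delta-(Y-\tilde R)]\,dt$, so eq.~(\ref{eq:compare})
holds for $\tilde R$ as well. Its kernel~(\ref{eq:q}) is explicit:
\[
  \tilde q_h(y)=\sqrt{\frac2\pi}\;
  \frac{\exp\{-y^2/[2(e^{2h}-1)]\}}{\sqrt{1-e^{-2h}}},\qquad
  |\partial_y\tilde q_h|\le\sqrt{\frac2\pi}\;\frac{e^{-1/2}}{2\sinh h}.
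\]
The derivation of eq.~(\ref{eq:flat}) applies equally to this kernel, and the
left side of that equation does not involve the kernel. Hence, at
$\epsilon=0$, the quantity $\tilde J(h)=\langle\tilde q_h(Y_{-h})\rangle$ tends
to the same $p$ as $h\to0$. It tends to $\sqrt{2/\pi}$ as $h\to\infty$. Since
$\Delta(t)\le ct^2$,
\[
  0\le\tilde J(2h)-\tilde J(h)\le
  \sqrt{2/\pi}\;2e^{-1/2}c\,\frac{h^2}{\sinh h}.
\]
The sum of $h^2/\sinh h$ over $h=2^k$, $k\in\mathbb Z$, is less than~$4$, which
proves eq.~(\ref{eq:pbound}).

For example, take $\omega=0.05$ and a largest barrier $B=8$, as in
Ref.~\cite{STH}. At $A=1$ this means $D=1/4$ and $c=0.0025$, so $p$ is within
$1.25\%$ of $\sqrt{2/\pi}$.

In the original parameters, eq.~(\ref{eq:moments}) reads
\begin{equation}\label{eq:original}
  \bar r\sim p\,\sqrt{\frac D{2(1-A)}},\qquad
  F\sim2^{1/4}\sqrt{\frac{\pi D}\omega}\;(1-A)^{-3/4}\qquad(A\uparrow1).
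\end{equation}
A Poisson process with the rate~(\ref{eq:kappa}) has $\bar r\le1$. A different
time-dependent rate could reproduce the mean, but every Poisson process has
$F=1$. According to eq.~(\ref{eq:crossover}), the count is instead dominated by
bursts of order $\epsilon^{-3/4}$ spikes, which occur in a fraction of order
$\epsilon^{1/4}$ of the cycles.

\textit{Conclusions}.---A periodically driven LIF neuron has a critical point
where its reset meets its threshold. For a smooth drive with one quadratic
contact per cycle, we have obtained the scaling laws at and near this point
exactly, including their prefactors. The spike train remains well defined at
contact, but linear growth of the count gives way to cubic growth with
fluctuations that do not average out. The exponents and the functions $\Phi$
and $h_*$ are the same whether the gap is closed by the stimulus, as in
Ref.~\cite{STH}, by a moving threshold, or by a moving reset.

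These results are limits at fixed noise strength and frequency, and we have not
estimated the rate of convergence. The derivation uses that the burst duration
$\sqrt{\epsilon/c}$ is short compared with the period and the membrane time
constant. For slow driving this confines the scaling regime to
$1-A\ll\omega^2$. An absolute refractory period would bound the count and cut
off the divergences. The form of that cutoff, and the effect of colored noise,
remain open.

\end{document}
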